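# On the Impossibility Theorem for Multi-Cause Causal Inference: One Substitution, No Copulas, No Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factor model for several simultaneous causes can reveal a great deal about their shared confounder. D'Amour (2019a) showed that even complete knowledge of this model cannot identify the intervention distribution nonparametrically, unless that distribution equals the observed conditional distribution. Existing proofs use a copula density when the confounder is uncertain given the causes, and a failure of positivity when it is not. In this note, we prove the full theorem by a single substitution in the outcome mechanism. The proof needs no densities, supporting propositions, case analysis, or limits.

## 1 INTRODUCTION

When one unobserved variable drives many causes, it leaves a trace in the dependence among them. The deconfounder of Wang and Blei (2019) rests on the hope that this trace can be used to remove confounding. D'Amour (2019a, Theorem 1) established a basic limit on this strategy. If the outcome model is unrestricted, then knowing the joint distribution of the confounder and the causes does not identify the effect of intervening on the causes, except possibly when there was no bias to remove.

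In this note, we give a direct proof. Leave the confounder and the causes as they are, and generate the outcome afresh from its observed conditional distribution given the causes. The data look the same as before, but every association between the causes and the outcome is now causal. So if the data determine the causal effect, that effect must be the observed association.

This rival model is a familiar one, and it appears in one branch of the original proof as the independence copula. Our contribution is to show that, once it is written as a *mechanism* rather than as a *joint distribution*, it proves the whole theorem. The copula decomposition that led to it can be discarded, and so can the other branch.

## 2 RELATED WORK

The proof in D'Amour (2019a) has three cases. When the confounder is uncertain given the causes, his Proposition 2 decomposes the joint distribution using a copula density, argues that this density is unidentified, and compares the true copula with the independence copula. When the causes determine a non-constant confounder, his Proposition 3 shows that positivity fails as the number of causes grows, and non-identification is inferred from this failure. A constant confounder is the third case.

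The shortest earlier proof that we know is in D'Amour (2019b, Section 1 and footnote 2), and it is the closest precursor of ours. It takes the causes to be discrete, makes the copula decomposition, rewrites the estimand in terms of the copula density, and sets that density to one. It then observes that the density is undefined at some arguments when the causes determine the confounder, and treats that situation as a failure of overlap. Zheng et al. (2021) develop the same decomposition into a method for sensitivity analysis. Miao et al. (2023, Section 2) describe the ambiguity as non-uniqueness of the solution to an integral equation.

The principle behind our substitution is also well known. Ogburn et al. (2019) stress that no observed distribution can rule out ignorability, and Peters et al. (2017, Proposition 4.1) show that any bivariate distribution arises from an unconfounded structural model. For confounders that are functions of the causes, Puli et al. (2020, Section 2.1) point out that an outcome function can compute the confounder from the causes without changing the data.

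## 3 NOTATION AND PRELIMINARIES

Write $A=(A^{(1)},\dots,A^{(m)})$ for the causes, $U$ for the confounder, and $Y$ for the real-valued outcome. Only $(A,Y)$ is observed. The variables $U$ and $A$ take values in arbitrary measurable spaces, and we allow $m=\infty$.

**Assumption 1.** (i) Every backdoor path from $A$ to $Y$ is blocked by $U$. (ii) The causes are mutually independent given $U$.

A model of this kind is specified by a distribution $P(U,A)$ satisfying (ii) and an *outcome mechanism* $K$. The latter is a probability kernel: $K(\cdot\mid u,a)$ is the distribution of the outcome for a unit with confounder $u$ that receives causes $a$. D'Amour (2019a) writes it as $P(Y\mid U,A)$. Condition (i) ensures that the same mechanism operates whether $A$ is observed or set by intervention. Thus, for measurable sets $B$ and $D$,

$$P(A\in D,\;Y\in B)=E\big[\mathbf 1\{A\in D\}\,K(B\mid U,A)\big], \tag{1}$$

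$$P(Y\in B\mid do(A=a))=E\big[K(B\mid U,a)\big]. \tag{2}$$

Equation (2) is the usual adjustment formula (Pearl, 2009), and it is the estimand in D'Amour (2019a).

We abbreviate the observed conditional distribution $P(Y\in B\mid A=a)$ by $Q(B\mid a)$. By definition, $Q$ is a probability kernel such that

$$P(A\in D,\;Y\in B)=E\big[\mathbf 1\{A\in D\}\,Q(B\mid A)\big]. \tag{3}$$

For real $Y$ and arbitrary $A$, such a kernel exists and is unique for $P(A)$-almost every $a$ (Kallenberg, 2002, Theorem 6.3).

Identification is relative to a class of candidate models that contains the truth. The outcome model is *unrestricted* if a candidate remains a candidate when its mechanism is replaced by any other kernel. The class may constrain $P(U,A)$ in any way at all.

**Definition 1.** $P(Y\mid do(A))$ is *identified* if every candidate that yields the true distribution of $(A,Y)$ also yields the true $P(Y\mid do(A=a))$ for $P(A)$-almost every $a$.

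This definition asks for uniqueness only at the true observed distribution, and only up to null sets. When it fails, identification at every $a$, or throughout the class, fails as well.

## 4 ONE SUBSTITUTION IS SUFFICIENT

### 4.1 The Impossibility Theorem

**Theorem 1** (D'Amour, 2019a). *Let Assumption 1 hold, let $P(U,A)$ be identified, and let the outcome model be unrestricted. If $P(Y\mid do(A))$ is identified, then it equals $P(Y\mid A)$ almost everywhere.*

Equivalently, either the two distributions agree almost everywhere or identification fails, which is the form of the original statement. We illustrate the substitution in an example and then give the proof, which does not depend on the example.

### 4.2 A Binary Example

Let $U\sim\mathrm{Bern}(1/2)$, let the causes be independent $\mathrm{Bern}(p_U)$ variables given $U$, and set $Y:=U$. The causes have no effect, so $P(Y=1\mid do(A=a))=1/2$ for every $a$.

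Now put $q(a)=P(Y=1\mid A=a)$ and consider the rival equation $Y:=\mathrm{Bern}(q(A))$. It produces the same data, but it gives $P(Y=1\mid do(A=a))=q(a)$. Here are three instances.

| $m$ | $(p_0,p_1)$ | Does $A$ determine $U$? | Rival answer $q(a)$ |
|---|---|---|---|
| $3$ | $(\frac14,\frac34)$ | Never | $\frac1{28},\frac14,\frac34,\frac{27}{28}$ when $a$ has $0,1,2,3$ ones |
| $3$ | $(0,\frac12)$ | Exactly when $A\ne(0,0,0)$ | $\frac19$ at $(0,0,0)$, and $1$ elsewhere |
| $\infty$ | $(\frac14,\frac34)$ | Almost surely | $1$ if the frequency of ones tends to $\frac34$, and $0$ otherwise |

Earlier proofs handle the first row with a copula and the last row with positivity, while the middle row mixes the two regimes. The substitution is the same in all three.

### 4.3 Proof of Theorem 1

*Proof.* Keep $P(U,A)$, and replace the true outcome mechanism by

$$K_0(B\mid u,a):=Q(B\mid a)\qquad\text{for all }u\text{ and }a.$$

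The new model satisfies Assumption 1, since $P(U,A)$ is unchanged and $Y$ is generated from $A$ and independent noise alone. It is a candidate because the outcome model is unrestricted.

Substituting $K_0$ into the right side of (1) gives the right side of (3), so the new model yields the true distribution of $(A,Y)$. Substituting $K_0$ into (2) gives the expectation of a constant, so its intervention distribution is $Q(\cdot\mid a)$. If $P(Y\mid do(A))$ is identified, the true intervention distribution therefore equals $Q(\cdot\mid a)=P(Y\mid A=a)$ for almost every $a$. $\square$

## 5 DISCUSSION

### 5.1 What the Copula Costs

Both earlier proofs work with the ratio

$$c(Y,U\mid A)=\frac{P(Y,U\mid A)}{P(Y\mid A)\,P(U\mid A)}.$$

Setting $c=1$ amounts to choosing $K_0$ wherever this ratio is meaningful. Reaching $K_0$ through the ratio, however, creates two difficulties that the theorem itself does not have.

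First, the density need not exist, even when $U$ is uncertain given $A$. Let $U,\epsilon_1,\epsilon_2,\epsilon_3$ be independent standard normals, and set $A^{(k)}:=U+\epsilon_k$ and $Y:=U$. Given $A$, the pair $(U,Y)$ lies on the diagonal, which is a null set for the product of its conditional margins.

Second, a copula can only vary the joint distribution, and there may be nothing to vary. If $U=g(A)$ almost surely, then $(U,A,Y)=(g(A),A,Y)$ almost surely. All models that share $P(U,A)$ and $P(A,Y)$ then have the same joint distribution. Their mechanisms can differ only on a null set of pairs $(u,a)$, to which (2) nevertheless gives weight. This is why the earlier proofs need a second argument. The mechanism $K_0$ is defined on those pairs from the outset, and our proof never forms $P(U\mid A)$, so the degeneracy of that distribution plays no role.

### 5.2 Scope of the Argument

The proof does not use the hypothesis that $P(U,A)$ is identified, and it needs only the single kernel $K_0$ to be admissible. Any assumptions that identify an intervention distribution other than $P(Y\mid A)$ must therefore exclude this one model. No assumption about $P(U,A)$ alone can do so.

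The converse of Theorem 1 is false. If the rival model in Section 4.2 were the truth, then $P(Y\mid do(A))=P(Y\mid A)$ would hold, and yet the model $Y:=U$ would fit the same data with a different answer.

### 5.3 Sensitivity Analysis

An investigator who is sure that confounding is present might reject $K_0$ as implausible. This does not restore identification. Suppose that the true mechanism $K$ is confounded, in the sense that $P(Y\mid do(A=a))\ne Q(\cdot\mid a)$ on a set of positive probability. Put $K_t=tK+(1-t)K_0$ for $0<t\le1$. Equations (1) and (2) are linear in the mechanism, so each $K_t$ yields the true distribution of $(A,Y)$, and its intervention distribution $P_t$ satisfies

$$P_t(Y\in B\mid do(A=a))-Q(B\mid a)=t\,\big[P(Y\in B\mid do(A=a))-Q(B\mid a)\big].$$

These models are all confounded, their causal conclusions are pairwise distinct, and they approach the truth as $t\to1$. The data thus cannot distinguish the true confounding bias from any fraction of it.
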